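# From Cubic to Quintic: When More Newton–Schulz Iterations Cannot Restore Muon's Spectral Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Mansouri and Zhu (2026) showed that Muon with the cubic Newton–Schulz polynomial and a fixed stabilizer attains the spectral max-margin when its iteration count grows logarithmically. For Muon's original quintic they used a random, gradient-dependent stabilizer, and asked whether a fixed one suffices. We prove that it does not for any deterministic schedule with $O(1/t)$ stepsizes and at least logarithmic depth. With harmonic stepsizes and depth at most $2\log t$, random and adaptive schedules also fail, all on one dataset and from zero initialization. Deterministic schedules deeper than $0.81\log t$ can lose 5% of the margin on $2\times2$ matrices and 24% in higher dimension. In contrast, letting the stabilizer vary deterministically within an arbitrarily short interval restores the spectral max-margin.

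## 1 Introduction

On separable data, the geometry of an optimizer determines which classifier it approaches. Gradient descent maximizes the Frobenius margin (Soudry et al., 2018), while Muon with exact orthogonalization maximizes the spectral margin (Fan et al., 2025). The implementation of Jordan et al. (2024) is not exact. It divides the gradient by its norm plus a stabilizer $\varepsilon$, then applies a quintic polynomial $K$ times.

Wu et al. (2026) proved that fixed $K$ and $\varepsilon>0$ lead back to the Frobenius direction. For the cubic polynomial, they recovered the spectral margin with a deterministic depth $K_t=\Theta(\log t)$ and fixed $\varepsilon$. They left the quintic with fixed $\varepsilon$ open.

> *Can scheduling the depth and the stepsize make the original quintic attain the spectral max-margin?*

There is a reason to expect so. Almost every singular value is attracted to a single 4-cycle of the quintic, so averaging four consecutive large depths gives nearly a multiple of the polar factor. We show that training can nevertheless hold singular values at the exceptional points. Our contributions are the following.

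- We rule out every deterministic schedule with $O(1/t)$ stepsizes and at least logarithmic depth, however fast or irregularly the depth grows (Section 3).
- We prove a depth lower bound that also covers random and adaptive schedules. With harmonic stepsizes, recovery requires $\limsup K_t/\log t>2$ (Section 3).
- We show that deep deterministic schedules can lose 24% of the margin, and that an arbitrarily small deterministic variation of $\varepsilon$ permits recovery (Section 4).

## 2 Preliminary

### 2.1 Notation and problem setting

The letters $c,C$ denote positive constants that may change between lines. For $Z\subset\mathbb R$, we write $Z_r$ for its closed $r$-neighborhood and $|Z|$ for its Lebesgue measure.

For separable signed features $A_1,\dots,A_n$, let $R_*=\max_i\|A_i\|_*$ and
$$
\mathcal L(W)=\frac1n\sum_i e^{-\langle A_i,W\rangle},\qquad
\gamma_{\rm op}=\max_{\|W\|_{\rm op}\le1}\min_i\langle A_i,W\rangle,\qquad
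\operatorname{mar}(W)=\frac{\min_i\langle A_i,W\rangle}{\gamma_{\rm op}\|W\|_{\rm op}} .
$$
Spectral recovery means $\operatorname{mar}(W_t)\to1$.

### 2.2 Muon with the quintic

Let $p(s)=3.4445s-4.7750s^3+2.0315s^5$ and $a=3.4445$. The map $\mathcal P_K$ applies $p^{\circ K}$ to singular values, so it acts entrywise on diagonal matrices. As in the recovery theorems of Wu et al., we study the momentum-free update
$$
W_{t+1}=W_t-\eta_t\,\mathcal P_{K_t}\!\left(\frac{G_t}{\|G_t\|_{\rm F}+\varepsilon}\right),\qquad G_t=\nabla\mathcal L(W_t). \tag{1}
$$
Throughout, $\varepsilon>0$, the stepsizes are positive and bounded, and $S_t=\sum_{s<t}\eta_s\to\infty$. A *deterministic schedule* is a sequence $(\eta_t,K_t)$ fixed in advance.

We use two groups of facts from Wu et al. First, $p$ maps each of $(0,\frac54]$ and $[\frac12,\frac54]$ into itself, and
$$
p(s)\ge2s\ \text{ on }[0,\tfrac12],\qquad p(s)\le as\ \text{ on }[0,\tfrac54]. \tag{2}
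$$
Second, with $G=\nabla\mathcal L(W)$, we have $\gamma_{\rm op}\mathcal L(W)\le\|G\|_*\le R_*\mathcal L(W)$ and
$$
\log\mathcal L(W-\eta D)\le\log\mathcal L(W)-\eta\frac{\langle G,D\rangle}{\mathcal L(W)}+\frac{\eta^2R_*^2}{2}\|D\|_{\rm op}^2 . \tag{3}
$$

## 3 Limits of Spectral Recovery with a Fixed Stabilizer

### 3.1 Main results

The first theorem places no upper bound or regularity condition on the depth.

**Theorem 1 (Deterministic schedules fail).** *There are two fixed diagonal matrices with the following property. Let a deterministic schedule satisfy $\eta_t=O(1/t)$ and $\liminf K_t/S_t>0$. Take as data the two matrices multiplied by any sufficiently small $h>0$. Then $I$ is the unique spectral max-margin direction, and there is a $W_0$ for which $\mathcal L(W_t)\to0$ but*
$$
\liminf_{t\to\infty}\left\|\frac{W_t}{\|W_t\|_{\rm op}}-I\right\|_{\rm op}\ge0.006,\qquad \limsup_{t\to\infty}\operatorname{mar}(W_t)\le1-c_0,
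$$
*where $c_0>0$ is an absolute constant.*

At moderate depth, the example need not be tuned to the schedule.

**Theorem 2 (Depth lower bound).** *For every $\varepsilon,B>0$ there is a separable two-sample dataset on which every sequence with*
$$
\eta_t\le \frac B{t+1},\qquad \eta_t\,(8/5)^{K_t}\le B
$$
*gives $\limsup\operatorname{mar}(W_t)\le0.999$ from $W_0=0$.*

Because one dataset works for all such sequences, Theorem 2 applies to every realization of a random or adaptive schedule. In both theorems the data can be arbitrarily small, so a restriction such as $\eta_0\le1/R_*$ does not help. Since $2\log(8/5)<1$, we obtain the following.

**Corollary 1.** *Let $\eta_t=\eta_0/(t+1)$. No deterministic depth sequence with $\liminf K_t/\log t>0$ or $\limsup K_t/\log t\le2$ achieves recovery for all separable data and initializations. This includes every sequence for which $K_t/\log t$ has a limit in $[0,\infty]$.*

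The table compares the regimes for harmonic stepsizes.

| Polynomial | Stabilizer | Depth | Outcome |
|---|---|---|---|
| ***Wu et al. (2026)*** | | | |
| Cubic | fixed | about $4.93\log t$ | recovery |
| Quintic | random, gradient-dependent | about $0.81\log t$ | recovery |
| ***This paper*** | | | |
| Quintic | fixed | deterministic, $\Omega(\log t)$ | failure (Theorem 1) |
| Quintic | fixed | any rule, at most $2\log t$ | failure (Theorem 2) |
| Quintic | fixed | deterministic, at least $0.81\log t$ | 24% loss (Theorem 3) |
| Quintic | deterministic, nearly fixed | $O(\log t)$ | recovery (Theorem 4) |

### 3.2 Proof outline of Theorems 1 and 2

The first lemma describes the quintic on a logarithmic scale. Typical orbits have mean $\mu$, while a repelling fixed point $x_*$ lies below $\mu$.

**Lemma 1 (Dynamics of the quintic).** *There are $x_*\in(0.868,0.869)$, $\mu\in(0.903,0.905)$, $\kappa>0$, a smooth $f:\mathbb R\to(0,\frac54]$, and a closed set $Z=Z+1$ with the following properties.*

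*(a) We have $f(s+1)=p(f(s))$, $f(0)=x_*=p(x_*)$ and $1<|p'(x_*)|<8/5$. On $(0,\frac65]$, the function $f$ has a right inverse $\ell$ with $\ell(x_*)=0$, $c\le x\ell'(x)\le C$ and $\ell(x)=\log_ax+\mathrm{const}+O(x^2)$.*

*(b) For all large $s$, $0.68\le f(s)\le1.137$.*

*(c) For $0<r\le1$, $|Z_r\cap[0,1]|\le Cr^\kappa$. If $s\notin Z_r$ and $|e_0|,\dots,|e_3|\le r/2$, then*
$$
\Big|\frac14\sum_{i=0}^3f(s+i+e_i)-\mu\Big|\le Cr^{-C}e^{-\kappa s}.
$$

*(d) For all $\theta,r\in(0,1)$ there are $e_1,\dots,e_J\in(-r/4,r/4)$ and $r'>0$ such that $\frac1J\sum_jf(k+e_j+e_j')\le\mu+\theta$ whenever $k\in\mathbb Z$ and all $|e'_j|\le r'$.*

For fixed $d$ and small $x>0$, part (a) gives
$$
p^{\circ K}(a^dx)=f\big(K+\ell(x)+d+O(x^2)\big), \tag{4}
$$
with no error term when $d=0$.

A *block* is a positive vector $v$ whose entries sum to one. We write its entries as $\sigma_va^d$, where $\sigma_v$ is a reference size and $d$ is an *offset*. The *weight* $\pi_d$ is the sum of the entries with offset $d$. The *response* of the block is $\sum_d\pi_d\,p^{\circ K}(a^dx)$. It equals the inner product of $v$ with the Newton–Schulz output on the input $xv/\sigma_v$.

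Fix $\theta=10^{-4}$ and $r\in(0,1)$ with $|Z_{3r}\cap[0,1]|\le\theta/2$.

**Lemma 2 (Two blocks).** *There are blocks $v,q$ with responses $F_K,H_K$, and constants $x_0,\Lambda,c_w>0$, such that for all $K\ge0$ and $0<x,y\le x_0$:*

*(i) $|F_K(y)-\mu|\le\theta$ if $a^Ky\ge\Lambda$;*

*(ii) $H_K(x)\ge\mu-\theta$ if $a^Kx\ge\Lambda$ and $\ell(x)\notin Z_r$;*

*(iii) $H_K(x)\le0.992\,F_K(y)$ if $\operatorname{dist}(\ell(x),\mathbb Z)\le c_w(8/5)^{-K}$ and $x/\sigma_q\le5y/\sigma_v$.*

*The block $v$ has equal weights on offsets $d_j+i$, where $1\le j\le N$ and $0\le i\le3$.*

With $\lambda=0.993$, $b=10^{-4}$ and $0<\delta\le b/5$, our dataset is
$$
A_1=h\operatorname{diag}(q,-\lambda v),\qquad A_2=h\operatorname{diag}(\delta q,\,bv). \tag{5}
$$
For diagonal $W$, let $X,Y$ be the inner products of its two parts with $q,v$. The margins are $m_1=h(X-\lambda Y)$ and $m_2=h(\delta X+bY)$. Put $u=m_1-m_2$ and $\rho=e^{-u}$. The normalized negative gradient is $\operatorname{diag}(xq/\sigma_q,\,yv/\sigma_v)$, where
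$$
\frac x{\sigma_q}=\frac{he^{-m_2}(\rho+\delta)}{2(\|G\|_{\rm F}+\varepsilon)},\qquad
\frac y{\sigma_v}=\frac{he^{-m_2}(b-\lambda\rho)}{2(\|G\|_{\rm F}+\varepsilon)}. \tag{6}
$$
One step of (1) gives $\Delta X=\eta H_K(x)$ and $\Delta Y=\eta F_K(y)$. In particular, $|\Delta m_i|$ and $|\Delta u|$ are at most $3h\eta$.

**Lemma 3 (Barrier).** *Suppose $\delta/5\le\rho\le4b/5$, $x,y\le x_0$ and $h\eta\le0.01$. If $\operatorname{dist}(\ell(x),\mathbb Z)\le c_w(8/5)^{-K}$, then one step of (1) does not decrease $x$.*

**Proof sketch.** Recovery on (5) requires $u$ to be unbounded, and growth of $u$ forces $\ell(x)$ down through integers. In Theorem 2, each step is shorter than the barrier around an integer, so no trajectory gets through.

In Theorem 1 the barriers may be arbitrarily thin, but a connected family of trajectories must still meet them. The difficulty is that each barrier works only for a limited range of $m_2$. The whole family must therefore move to the next barrier together. We arrange this by proving $Y_t=\mu S_t+o(1)$ uniformly over the family, and then apply the intermediate value theorem. Appendix A gives the details.

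## 4 Deep Schedules and Spectral Recovery

### 4.1 Large losses at large depth

A second obstruction appears at large depth. Some tiny singular value is always mapped to $6/5$, which exceeds every value on the limiting cycle. Holding a singular value there inflates the operator norm.

**Theorem 3 (Overshoot).** *Let a deterministic schedule satisfy $a^{K_t}\min\{\eta_{t-1},\eta_t\}\ge e^{\chi S_t}$ for some $\chi>0$ and all large $t$. There is a separable dataset of two $2\times2$ matrices on which, from $W_0=0$,*
$$
\mathcal L(W_t)\to0,\qquad\limsup\operatorname{mar}(W_t)\le0.95 .
$$
*In a larger dimension, independent of the schedule, the bound improves to $0.76$.*

The theorem allows constant and slowly decaying stepsizes. For harmonic stepsizes it covers $\liminf K_t/\log t>1/\log a=0.808\ldots$. The proof is in Appendix B.1.

### 4.2 Recovery with a nearly fixed stabilizer

Fix $\tau>0$ and divide training into rounds $j=1,2,\dots$. Put $k_j=\lceil\log(j+1)/64\rceil$. In round $j$, take one step for each pair
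$$
K_t\in\{4k_j,\dots,8k_j-1\},\qquad \varepsilon_t\in\{\varepsilon(1+\tau i/j):1\le i\le j\},
$$
in any order.

**Theorem 4 (Deterministic recovery).** *For all separable data, all $W_0$, and $\eta_t=\eta_0/(t+1)$ with $0<\eta_0\le1/(100R_*)$, this schedule gives*
$$
1-\operatorname{mar}(W_T)=O\!\left(\frac{\log\log T}{\log T}\right).
$$

This matches the quintic rate of Wu et al. without randomness or gradient dependence, at the cost of a stepsize restriction. Here $K_t\le\log(t+2)+8$, so Theorem 2 shows that the same schedule fails at $\tau=0$. The proof is in Appendix B.2.

## 5 Related Work

### 5.1 Implicit bias of optimization

Gunasekar et al. (2018) connected steepest descent to margin maximization in general norms, and Fan et al. (2025) treated exact Muon. Wang et al. (2026) showed how annealing the stabilizer changes the limit of smoothed sign descent.

The closest work is Wu et al. (2026). Their counterexamples use $\varepsilon=0$ and a depth that is constant during training, so they do not constrain growing schedules. Theorem 4 adapts their idea of averaging the quintic over scales. Smoothing a nonlinearity by a fast perturbation is classical in control (Zames and Shneydor, 1976).

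### 5.2 Newton–Schulz dynamics and counterexamples

It is well known that the quintic iteration does not converge (Amsel et al., 2025). Paquette et al. (2026) note its limiting band, Peng et al. (2026) certify invariant intervals, and Wu et al. exhibit two alternating intervals. We also need the attracting cycle and its exceptional set, which we analyze with standard tools of hyperbolic dynamics.

Parshakova et al. (2026) use diagonal matrices and a schedule-dependent initialization to show that exact Muon can fail to minimize a nonsmooth function. In our examples the loss is smooth and tends to zero, and only the selected classifier is wrong. The nested-interval arguments follow the topological method of Ważewski (1947).

## 6 Conclusion

The deterministic recovery guarantee for the cubic does not extend to Muon's quintic with a fixed stabilizer, although an arbitrarily small variation of the stabilizer is enough for recovery.

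These are worst-case results in exact arithmetic and without momentum. The blocks have a very large constant dimension, our value of $c_0$ is $5\cdot10^{-10}$, and the examples in Theorems 1 and 3 are tuned to the schedule. The lower bounds do not cover random or adaptive schedules beyond the depth in Theorem 2. They also leave out deterministic schedules with both $\liminf K_t/\log t=0$ and $\limsup K_t/\log t>2$.

## Contents of the Appendix

Appendix A proves the results of Section 3. Appendix B proves those of Section 4.

## A Proof of Section 3

### A.1 Auxiliary lemmas

**Lemma 4 (Loss convergence).** *If $\sum\eta_t^2<\infty$ and the stabilizers are bounded, then for any depths $\mathcal L(W_t)\le\mathcal L(W_0)\exp(R_*^2\sum_s\eta_s^2)$ and $\mathcal L(W_t)\to0$.*

*Proof.* By (2) and the invariant intervals, $s/2\le p^{\circ K}(s)\le5/4$ on $[0,1]$. So the update direction $D_t$ satisfies $\|D_t\|_{\rm op}\le5/4$ and
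$$
\langle G_t,D_t\rangle\ge\frac{\|G_t\|_{\rm F}^2}{2(\|G_t\|_{\rm F}+\varepsilon_t)}.
$$
Now (3) gives the bound and shows that $\log\mathcal L(W_t)$ has a limit in $[-\infty,\infty)$. If the limit were finite, the first-order decrease in (3) would be at least $c\eta_t$, contradicting $S_t\to\infty$. ∎

**Lemma 5 (Failure criterion).** *On (5), $I$ is the unique spectral max-margin direction. If diagonal iterates have $\mathcal L(W_t)\to0$ and $\sup_tu_t<\infty$, then*
$$
\liminf\big\|W_t/\|W_t\|_{\rm op}-I\big\|_{\rm op}\ge0.006,\qquad\limsup\operatorname{mar}(W_t)\le1-\frac{0.006\,\delta}{b+\delta}.
$$

*Proof.* Since $A_2$ is positive definite, $\langle A_2,W\rangle\le h(b+\delta)$ on the unit ball, with equality only at $I$. Also $\langle A_1,I\rangle=0.007h>h(b+\delta)$. Hence $\gamma_{\rm op}=h(b+\delta)$, attained only at $I$.

We have $u=h((1-\delta)X-(\lambda+b)Y)$ and $Y\le\|W\|_{\rm op}$. Therefore $X_t\le0.994\|W_t\|_{\rm op}+O(1)$, while $\|W_t\|_{\rm op}\to\infty$. The first bound follows because $X_t$ is an average of diagonal entries. The second follows from $m_2=h(\delta X+bY)$. ∎

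**Lemma 6 (Time near a set).** *Let a monotone sequence $s_t$ sweep an interval $\mathcal I$ with steps of length at most $r_2$. The steps starting in $Z_{r_1}$ have total length at most $|Z_{r_1+r_2}\cap\mathcal I|$.*

*Proof.* These steps cover intervals in $Z_{r_1+r_2}\cap\mathcal I$ with disjoint interiors. ∎

### A.2 Proof of Lemma 1

**The attracting cycle.** The critical points of $p$ are $\pm\xi_1,\pm\xi_2$, where $\xi_1=0.5545\ldots$ and $\xi_2=1.0501\ldots$. Evaluating $p$ at endpoints and critical points gives the following inclusions, where each arrow means "is mapped into":
$$
[1.043,1.051]\to[0.6818,0.6823]\to[1.1338,1.1344]\to[0.7520,0.7532]\to[1.0464,1.0483],
$$
$$
\{\xi_1\}\to[1.2023,1.2024]\to[0.9462,0.9467]\to[0.754,0.755]\to[1.043,1.046],
$$
$$
[\tfrac12,\tfrac54]\to[0.68,1.203]\to[0.68,1.137].
$$
In the first chain, $|p'|\le0.12$ on the first interval and $|p'|\le2$ on the next three. So $p^{\circ4}$ is a contraction of $[1.043,1.051]$. This gives an attracting 4-cycle, whose mean $\mu$ lies in $(0.903,0.905)$. The first two chains show that it attracts both $\xi_1$ and $\xi_2$.

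Solving $p(x)=x$ gives $x_*=0.86802\ldots$, with $p'(x_*)=-1.582\ldots$.

**Parts (a) and (b).** Koenigs linearization at the repelling point $0$ (Milnor, 2006, §8) gives an odd entire function $\Phi(z)=z+O(z^3)$ with $\Phi(az)=p(\Phi(z))$. It maps $(0,\infty)$ into $(0,\frac54]$. By (2) and the third chain, $\Phi(z)\in[0.68,1.137]$ for large $z$.

Let $z_1>0$ be the first point with $\Phi(z_1)=\xi_1$. The identity $a\Phi'(az)=p'(\Phi(z))\Phi'(z)$ shows that $\Phi'>0$ on $[0,az_1)$. The image of this interval is $[0,p(\xi_1))$, which contains $[0,\frac65]$. Using this inverse branch, set
$$
z_*=\Phi^{-1}(x_*),\qquad f(s)=\Phi(z_*a^s),\qquad \ell(x)=\log_a(\Phi^{-1}(x)/z_*).
$$
These functions satisfy (a) and (b). Note also that $f\le x_*$ on $(-\infty,0]$.

**Part (c).** We use the following standard facts (Milnor, 2006, Theorems 8.6 and 19.1). Every attracting cycle attracts a critical point. If all critical orbits converge to attracting cycles, then some iterate is uniformly expanding on the Julia set, and every orbit outside that set converges to an attracting cycle.

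Let $\Gamma$ be the set of real points of the Julia set. It is compact, and a real $x$ lies in $\Gamma$ if and only if $p(x)$ does. Every point of $(0,\frac54]\setminus\Gamma$ converges to our cycle. For some iterate $P$ of $p$ and some $r_0>0$, we have $|P'|\ge2$ on $\Gamma_{2r_0}$. Set $Z=f^{-1}(\Gamma)$. Then $Z=Z+1$ and $\mathbb Z\subset Z$.

The set $\Gamma$ contains no interval, since the images of that interval would stay in $\Gamma$ and double in length forever. By compactness, every interval of length at least $r_0$ contains a subinterval of length $c$ that avoids $\Gamma$.

Now take a shorter interval meeting $\Gamma$, and apply $P$ until its length first reaches $r_0$. The lengths at least double at each step, so their sum is bounded. Since $\log|P'|$ is Lipschitz on $\Gamma_{2r_0}$, the composition has bounded distortion. Pulling back shows that every interval has a subinterval of fixed relative length that avoids $\Gamma$.

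Hence, for some integer $M$, dividing any interval into $M$ equal parts leaves one part free of $\Gamma$. So $\Gamma$ is covered by $C(M-1)^k$ intervals of length $M^{-k}$, and $|\Gamma_r|\le Cr^\kappa$. The same bound holds for $Z_r\cap[0,1]$, because $f$ is bi-Lipschitz on $[-1,0]$.

Next suppose $0<d=\operatorname{dist}(x,\Gamma)\le r_0$. Then $P$ expands $(x-d,x+d)$ onto an interval avoiding $\Gamma$, so $\operatorname{dist}(P(x),\Gamma)\ge2d$. Within $O(1+\log(1/d))$ steps, an orbit in $(0,\frac54]$ therefore reaches a fixed compact subset of the basin. From there it converges to the cycle at a uniform exponential rate.

The phase of convergence is locally constant. So there is a locally constant function $g$ from $\mathbb R\setminus Z$ to the cycle, with $g(s+1)=p(g(s))$, such that after decreasing $\kappa$,
$$
|f(s)-g(s)|\le Cr^{-C}e^{-\kappa s}\qquad(s\notin Z_r). \tag{7}
$$
In the setting of (c), the values $g(s+i+e_i)=g(s+i)$ are the four cycle points. Applying (7) with $r/2$ proves (c).

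**Part (d).** Choose $\zeta_0\notin\Gamma$ close to $x_*$. The contracting inverse branch of $p$ at $x_*$ extends it to an orbit $(\zeta_n)_{n\in\mathbb Z}$. This orbit converges backward to $x_*<\mu$ and forward, exponentially fast, to the cycle. Thus any $J$ consecutive terms have mean at most $\mu+C/J$.

Take $J$ with $C/J\le\theta/2$, and set $e_j=\ell(\zeta_{-j_0-j})$ with $j_0$ so large that $|e_j|<r/4$. For $k\ge0$ we have $f(k+e_j)=\zeta_{k-j_0-j}$. Since $e_j\notin Z$, (7) shows that the functions $f(k+\cdot)$, $k\ge0$, are equicontinuous at $e_j$. This provides $r'$. For $k<0$, all terms are at most $x_*$. ∎

### A.3 Proof of Lemma 2

Any finite set of offsets with rational $a^d$, and any rational weights summing to one, can be realized by a block. We repeat the entry $\sigma a^d$ exactly $\pi_d/(\sigma a^d)$ times, where $1/\sigma$ is a suitable integer. The size $\sigma$ can be made arbitrarily small without changing the response.

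**(i)** Take $N\ge1/r$ and $d_j\in(\frac{j-1}N,\frac jN)$ with $a^{d_j}$ rational. Give each offset $d_j+i$ the weight $1/(4N)$.

For any $s$, the fraction of indices $j$ with $s+d_j\in Z_r$ is at most $|Z_{2r}\cap[0,1]|\le\theta/2$. For such $j$, the four-term average differs from $\mu$ by at most $1$. For the other indices, (4) and Lemma 1(c) bound the difference by $\theta/2$, once $x_0$ is small and $\Lambda$ is large.

**(ii)** Take the $e_j$ from Lemma 1(d), perturbed slightly so that $a^{e_j}$ is rational. Give $q$ the weight $1/4$ at offset $0$ and the weight $1/(4J)$ at each offset $i+e_j$, for $i=1,2,3$. Then $H_K$ is a mean of $J$ four-term averages, and Lemma 1(c) applies to each.

**(iii)** Write $K+\ell(x)=k+e$, where $k\le K$ is an integer and $|e|\le c_w(8/5)^{-K}$. If $k<0$, then $f(k+e)\le x_*$. Otherwise, since $|p'|\le8/5$ near $x_*$,
$$
|f(k+e)-x_*|\le C(8/5)^k|e|\le\theta
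$$
for small $c_w$. Lemma 1(d) bounds the contribution of the other offsets, so
$$
H_K(x)\le\tfrac14x_*+\tfrac34\mu+\theta\le\mu-0.0084 .
$$
If $a^Ky\ge\Lambda$, this is at most $0.992(\mu-\theta)\le0.992F_K(y)$.

If $a^Ky<\Lambda$, then $F_K(y)\ge ca^Ky$, because $f(s)/a^s$ is bounded below on every left half-line. By (2),
$$
H_K(x)\le a^{K+4}x\le5a^4(\sigma_q/\sigma_v)\,a^Ky .
$$
Choosing $\sigma_q$ small enough completes the proof. ∎

### A.4 Proof of Lemma 3

By (6), $x/\sigma_q\le5y/\sigma_v$. Writing $F=F_K(y)>0$, Lemma 2(iii) gives
$$
\Delta m_1\le-10^{-3}h\eta F,\qquad0<\Delta m_2\le1.2\cdot10^{-4}h\eta F .
$$
Thus $\rho$ increases, and it stays below $b$. Since $\rho\ge\delta/5$, we also have $\rho\,\Delta m_1+\delta\,\Delta m_2<0$. By convexity, $e^{-m_1}+\delta e^{-m_2}$ increases. So both terms on the right of
$$
\frac{\sigma_q}{x}=\left\|\Big(q,\ \frac{b-\lambda\rho}{\rho+\delta}\,v\Big)\right\|_2+\frac{2\varepsilon}{h(e^{-m_1}+\delta e^{-m_2})}
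$$
decrease. ∎

### A.5 Proof of Theorem 1

Use (5) with $\delta=10^{-11}$. Choose $\chi>0$ with $K_t\ge\chi S_t$ for large $t$, and fix $0<h\le\chi$. Since $\eta_t=O(1/t)$, we have $S_t=O(\log t)$ and hence $\eta_t\le Ce^{-cS_t}$. Define $u_-<U$ by
$$
e^{-u_-}=100\delta,\qquad e^{-(U-1)}=\delta r/4 .
$$

At a large time $t_0$, start a family of trajectories from $\operatorname{diag}(X\mathbf 1,Y\mathbf 1)$. Here $Y=\mu S_{t_0}$, and $X$ is chosen so that $u_{t_0}=\omega\in[u_-,U]$.

Call a trajectory *admissible until $T$* if $\rho_t\le100\delta$ for $t_0\le t<T$. In Steps 1–3, all estimates are uniform over $T$ and over such trajectories, and $o(1)$ refers to $t_0\to\infty$. We use the identity
$$
(1-\delta)m_2=\delta u+h(b+\delta\lambda)Y. \tag{8}
$$

**Step 1: the scale $y_t$ decreases steadily.** For $t<T$ we have $x_t,y_t>0$, so $0<\Delta m_2\le h\eta_t$. With (8), this gives $0.9hbS_{t_0}\le m_2\le hS_t+C$.

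By (6), $x_t$ and $y_t$ are both comparable to $e^{-m_2}$. So for large $t_0$ they are at most $x_0$. Since $\log a>1.2$, we also have
$$
a^{K_t}\min\{x_t,y_t\}\ge ce^{0.2\chi S_t}\ge\Lambda. \tag{9}
$$
Lemma 2(i) now yields
$$
0.9\,hb\eta_t\le\Delta m_2\le hb\eta_t . \tag{10}
$$
Hence $\mathcal L(W_t),x_t,y_t\le Ce^{-cS_t}$ for $t\le T$.

The denominator in (6) changes by $o(\eta_t)$ in one step, so
$$
\Delta\log y_t=-\frac{b\,\Delta m_2-\lambda\rho_t\,\Delta m_1}{b-\lambda\rho_t}+o(\eta_t).
$$
Here $b\,\Delta m_2\ge9\cdot10^{-9}h\eta_t$, whereas $\rho_t|\Delta m_1|\le1.25\cdot10^{-9}h\eta_t$. Therefore
$$
c\eta_t\le\ell(y_t)-\ell(y_{t+1})\le C\eta_t. \tag{11}
$$

**Step 2: $Y_t$ is nearly the same on all admissible trajectories.** Consider the times $t<T$ with $S_t\in[n,n+1)$, and put $r_n=e^{-c'n}$. For small $c'>0$, both $y_t^2$ and $\eta_t$ are $o(r_n)$. By (4), (9) and Lemma 1(c),
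$$
|F_{K_t}(y_t)-\mu|\le Ce^{-cn}
$$
unless $\ell(y_t)+d_j\in Z_{r_n}$ for some $j\le N$. By (11) and Lemma 6, these exceptional times have total stepsize at most $Cr_n^\kappa$. Summing over $n\ge\lfloor S_{t_0}\rfloor$ gives
$$
Y_t=\mu S_t+o(1)\qquad(t_0\le t\le T). \tag{12}
$$

By (6) and Lemma 1(a), there is a constant $C_0$ such that
$$
\ell(x_t)=\log_a(1+\rho_t/\delta)+C_0-m_2/\log a+o(1). \tag{13}
$$
Substituting (8) and (12), we obtain $\ell(x_t)=\psi(u_t)-\vartheta_t+o(1)$, where
$$
\psi(u)=\log_a\Big(1+\frac{e^{-u}}\delta\Big)-\frac{\delta u}{(1-\delta)\log a},\qquad
\vartheta_t=\frac{h(b+\delta\lambda)\mu S_t}{(1-\delta)\log a}-C_0 .
$$
The function $\psi$ is decreasing, with $\psi(u_-)>3$ and $\psi(\log(1/\delta))<0.6$.

Define the nonincreasing integers $k_t=\lceil1-\vartheta_t\rceil$, which do not depend on $\omega$. For large $t_0$ and all $t_0\le t\le T$,
$$
\ell(x_t)\le k_t\ \Longrightarrow\ \rho_t<100\delta,\qquad\quad \ell(x_t)\ge k_t\ \Longrightarrow\ \rho_t>\delta. \tag{14}
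$$

**Step 3: a trajectory that reaches $U$ stays above $U-1$.** Suppose a trajectory is admissible until $t_1$, with $u_{t_1}\ge U$, and that $u_t\ge U-1$ for $t_1\le t<t_2$. Then it is admissible until $t_2$. Put $\Sigma=S_{t_2}-S_{t_1}$.

By (13), at these times $\ell(x_t)$ is within $r$ of the monotone sequence $s_t=C_0-m_2/\log a$. The steps of $s_t$ are shorter than $r$. Let $\Sigma'$ be the total stepsize of the times with $\ell(x_t)\in Z_r$. Lemma 6 and (10) give
$$
\frac{0.9hb}{\log a}\,\Sigma'\le\frac\theta2\Big(\frac{hb}{\log a}\,\Sigma+1\Big).
$$
Since $\theta=b$, it follows that $\Sigma'\le\theta\Sigma+1/h$.

We have $\Delta u=h\eta_t\big((1-\delta)H_{K_t}(x_t)-(\lambda+b)F_{K_t}(y_t)\big)$. By Lemma 2, this is at least $0.006h\eta_t$ when $\ell(x_t)\notin Z_r$, and at least $-0.9h\eta_t$ otherwise. Hence
$$
u_{t_2}-u_{t_1}\ge h(0.006\,\Sigma-\Sigma')\ge-1 .
$$
By induction, $u_t\ge U-1$ for all $t\ge t_1$. In particular, $\rho_t<\delta$ at all these times.

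**Step 4: choosing the trajectory.** We construct $\omega_{t_0}\le\omega_{t_0+1}\le\dots<U$ with two properties:

- every $\omega\in[\omega_t,U]$ satisfies $\ell(x_s)\le k_s$ for $t_0\le s\le t$;
- the parameter $\omega_t$ satisfies $\ell(x_t)=k_t$.

By Step 3 and (14), the endpoint $\omega=U$ has $\ell(x_t)<k_t$ at all times. The endpoint $\omega=u_-$ has $\ell(x_{t_0})>k_{t_0}$. Let $\omega_{t_0}$ be the largest parameter at which equality holds.

Given $\omega_t$, (14) shows that all parameters in $[\omega_t,U]$ are admissible until $t+1$. At $\omega_t$, the number $\ell(x_t)$ is an integer and $\delta<\rho_t<100\delta$. Lemma 3 gives $\ell(x_{t+1})\ge k_t\ge k_{t+1}$ there. By continuity, there is a largest $\omega_{t+1}\in[\omega_t,U)$ with $\ell(x_{t+1})=k_{t+1}$. It has both properties.

Let $\omega_\infty=\lim\omega_t$. Its trajectory is admissible forever, so its loss tends to zero by Step 1. The trajectory of $\omega_t$ has $\rho_t>\delta$, so Step 3 forces $u_s<U$ for all $s\le t$. Letting $t\to\infty$ with $s$ fixed shows that $u_s\le U$ for all $s$ at $\omega_\infty$.

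Finally, each step of (1) acts on diagonal matrices as the identity plus a bounded continuous map. It is therefore onto, by Brouwer's theorem. So the chosen state at time $t_0$ is reached from some $W_0$. Lemma 5 completes the proof with $c_0=5\cdot10^{-10}$. ∎

### A.6 Proof of Theorem 2

Use (5) with $\delta=b/5$. In this proof, constants depend only on $\varepsilon$ and $B$.

For small $h$, Lemma 4 gives $\mathcal L(W_t)\le2$ and $\mathcal L(W_t)\to0$. Thus $\|G_t\|_{\rm F}\le4h$ and $x_t,|y_t|\le Ch\le x_0$. Each margin changes by at most $3h\eta_t$ per step. So (6) and Lemma 1(a) give, for small $h$,
$$
|\ell(x_{t+1})-\ell(x_t)|\le Ch\eta_t\le c_w(8/5)^{-K_t}. \tag{15}
$$

Initially $\rho_0=1$. Suppose $t_2$ is the first time with $\rho_{t_2}<\delta/5$, and let $t_1-1$ be the last earlier time with $\rho>4\delta$. For $t_1\le t<t_2$ we have $\rho_t\in[\delta/5,4\delta]$, and $m_2$ increases. By (6),
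$$
\frac{x_{t_1}}{x_{t_2}}\ge\frac{\varepsilon}{\varepsilon+4h}\cdot\frac{4e^{-3hB}+1}{6/5}.
$$
As $h\to0$, the right side tends to $25/6>a$. Hence $\ell(x_{t_1})-\ell(x_{t_2})>1$ for small $h$.

So there are $t\in[t_1,t_2)$ and an integer $k$ with $\ell(x_t)\ge k>\ell(x_{t+1})$. By (15), Lemma 3 applies at time $t$ and gives $x_{t+1}\ge x_t$, a contradiction. Thus $\rho_t\ge\delta/5$ for all $t$, and Lemma 5 gives the bound $0.999$. ∎

## B Proof of Section 4

### B.1 Proof of Theorem 3

For the $2\times2$ case, take $v=(1)$, $\sigma_v=1$ and $\nu=1.055$. For the larger case, take $v$ from Lemma 2 and $\nu=1.324$. By Lemma 1(b) or Lemma 2(i), there are $x_0,\Lambda$ such that the response satisfies
$$
F_K(y)\ge0.68,\qquad\nu F_K(y)\le1.1996\qquad(0<y\le x_0,\ a^Ky\ge\Lambda). \tag{16}
$$
In this proof, let $\delta=0.01$. For $\omega\in[\frac12,2]$, consider
$$
A_1=h\operatorname{diag}\big(\delta,(1-\delta\nu)v\big),\qquad A_2=h\operatorname{diag}\big(-\omega\delta,(1+\omega\delta\nu)v\big).
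$$
Let $X=W_{11}$, let $Y$ be the inner product of the remaining diagonal with $v$, and put $z=X-\nu Y$. Then $m_1=h(Y+\delta z)$ and $m_2=h(Y-\omega\delta z)$. Define
$$
w=m_2-m_1-\log\omega=-h\delta(1+\omega)z-\log\omega .
$$

The first entry of $-G$ is $\frac{h\delta}2(e^{-m_1}+\omega e^{-m_2})\tanh(w/2)$. The other entries are positive, so $Y_t\ge0$. Write the normalized negative gradient as $\operatorname{diag}(x,yv/\sigma_v)$, so that $x$ has the sign of $w$. Since $|m_i|\le3hS_t$,
$$
|x_t|\ge che^{-3hS_t}\min\{|w_t|,1\},\qquad y_t\ge che^{-3hS_t}, \tag{17}
$$
with $c$ independent of $\omega$ and of $h\le1$. The update is
$$
w_{t+1}=w_t-h\delta(1+\omega)\eta_t\big(p^{\circ K_t}(x_t)-\nu F_{K_t}(y_t)\big). \tag{18}
$$

Let $\bar x_t=f(\ell(6/5)-K_t)$. Then $p^{\circ K_t}(\bar x_t)=6/5$ and $\bar x_t\le Ca^{-K_t}$.

Put $\alpha=10^{-6}$ and take $h\le\chi/6$ small. By (17) and the depth assumption, there is a $t_0$ with $S_{t_0}=O(\log(1/h))$ such that for all $t\ge t_0$ we have $a^{K_t}y_t\ge\Lambda$ and
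$$
|x_t|\le\bar x_t\ \Longrightarrow\ |w_t|\le\alpha h\min\{\eta_{t-1},\eta_t\}<\tfrac12. \tag{19}
$$
When $|w_t|\le1$, both margins are bounded below by an absolute constant. Then $y_t\le Ch\le x_0$, so (16) applies.

We have $|w_{t_0}+\log\omega|\le ChS_{t_0}$, which tends to zero with $h$. So for small $h$, (19) gives $x_{t_0}>\bar x_{t_0}$ at $\omega=\frac12$ and $x_{t_0}<-\bar x_{t_0}$ at $\omega=2$. By continuity, $x_{t_0}$ maps some closed parameter interval $\mathcal J_{t_0}$ onto $[-\bar x_{t_0},\bar x_{t_0}]$.

Suppose $x_t$ maps $\mathcal J_t$ onto $[-\bar x_t,\bar x_t]$. At a parameter with $x_t=\bar x_t$, (16), (18) and (19) give $w_{t+1}\le-5\alpha h\eta_t$. At a parameter with $x_t=-\bar x_t$, they give $w_{t+1}\ge5\alpha h\eta_t$.

By (19) at time $t+1$, these two parameters have $x_{t+1}<-\bar x_{t+1}$ and $x_{t+1}>\bar x_{t+1}$, respectively. So $x_{t+1}$ maps a closed subinterval $\mathcal J_{t+1}\subset\mathcal J_t$ onto $[-\bar x_{t+1},\bar x_{t+1}]$.

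Choose $\omega\in\bigcap_t\mathcal J_t$. Then $z_t$ is bounded, and $Y_t\to\infty$ by (16). Both margins equal $hY_t+O(1)$, so the loss tends to zero. Also $\|W_t\|_{\rm op}\ge X_t=\nu Y_t+O(1)$. Testing $W=I$ gives $\gamma_{\rm op}\ge h(1-\delta(\nu-1))$. Therefore
$$
\limsup\operatorname{mar}(W_t)\le\frac1{\nu(1-\delta(\nu-1))},
$$
which is below $0.95$ and $0.76$ in the two cases. ∎

### B.2 Proof of Theorem 4

Round $j$ starts at a time $t_j\asymp j^2\log j$ and has total stepsize $\bar\eta_j\asymp1/j$. Its stepsizes agree up to a factor $1+O(1/j)$. The loss is bounded by Lemma 4, so the gradient is bounded and changes by $O(1/j)$ during the round.

**The average update in a round.** One Newton–Schulz step is $51$-Lipschitz on the operator-norm ball of radius $5/4$, and $51^{8k_j}=O(\sqrt j)$. So we may freeze the gradient at $G=G_{t_j}=U\Sigma V^\top$ and replace the sum over stabilizers by an integral. This gives
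$$
\bar D_j:=\frac{W_{t_j}-W_{t_{j+1}}}{\bar\eta_j}=U\phi_j(\Sigma)V^\top+O(j^{-1/2}),
$$
where, with $\bar f(s)=\frac14\sum_{i=0}^3f(s+i)$,
$$
\phi_j(\sigma)=\frac1{k_j}\sum_{l=k_j}^{2k_j-1}\int_0^1\bar f\big(4l+s_\sigma(\xi)\big)\,d\xi,\qquad
s_\sigma(\xi)=\ell\Big(\frac{\sigma}{\|G\|_{\rm F}+\varepsilon(1+\tau\xi)}\Big).
$$

**Bounds on $\phi_j$.** Applying Lemma 1(c) on $[n,n+1]$ with radius $e^{-c'n}$, for small $c'$, shows that $\int_0^\infty|\bar f-\mu|<\infty$. Since $\bar f\le x_*<\mu$ on $(-\infty,-3]$, we also have $\int_{\mathbb R}(\bar f-\mu)_+<\infty$.

By Lemma 1(a), $c\le|s_\sigma'|\le C$ uniformly in $\sigma$ and $j$. This is where $\tau>0$ is used. The translates of the range of $s_\sigma$ by $4l$ have bounded overlap. Changing variables therefore gives $\phi_j(\sigma)\le\mu+C/k_j$ for every singular value $\sigma$.

The same argument gives $\phi_j(\sigma)\ge\mu-C/k_j$ whenever $4k_j+s_\sigma\ge0$ on $[0,1]$. For large $j$ this holds for all $\sigma\ge j^{-0.07}$, because $0.07/\log a<1/16$. The stepsize restriction gives
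$$
\|G\|_*\ge\gamma_{\rm op}\mathcal L(W_{t_j})\ge ce^{-\frac54R_*S_{t_j}}\ge cj^{-0.03}.
$$
So the smaller singular values carry only an $O(j^{-0.04})$ fraction of $\|G\|_*$. Hence
$$
\|\bar D_j\|_{\rm op}\le\mu+C/k_j,\qquad\langle G,\bar D_j\rangle\ge(\mu-C/k_j)\|G\|_* .
$$

**Summation.** Apply (3) to whole rounds. We have $\sum_j\bar\eta_j^2<\infty$ and $\sum_{l\le j}\bar\eta_l/k_l=O(\log\log j)$. An incomplete round changes $W$ by $o(1)$. Thus
$$
\min_i\langle A_i,W_T\rangle\ge-\log\big(n\mathcal L(W_T)\big)\ge\mu\gamma_{\rm op}S_T-O(\log\log T),
$$
$$
\|W_T\|_{\rm op}\le\mu S_T+O(\log\log T).
$$
Since $S_T\asymp\log T$, the theorem follows. ∎
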